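\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[small,bf]{caption}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Hn}{\mathbf{H}}
\newcommand{\Gn}{\mathbf{G}}
\newcommand{\Nna}{N_{\mathrm{na}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\vrad}{vrad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{On Finding the Largest Mean Among Many Related Arms:\\ Adaptivity Replaces Width by Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
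Among $n$ unrelated arms, a nearly best one can be found adaptively with order $n$ samples, whereas a fixed design needs order $n\log n$. We determine what becomes of these rates when the arms are related. The means are linear in an unknown $d$-dimensional parameter, the arms lie in a symmetric convex body $K$, and each sample is a noisy unit-norm linear measurement. The cost of a fixed design is known to be governed by the mean width of $K$. We show that the cost of adaptive sampling is governed by volume. A new algorithm, called DRUM, finds an $\epsilon$-best arm with $O(\lambda/\epsilon^2+d)$ samples, where $\lambda$ is the first Dirichlet eigenvalue of the polar body of $K$. When the polar body is a box, $\lambda$ is a multiple of the classical hardness $\sum_i\Delta_i^{-2}$. We then bound $\lambda$ by volume, proving a reverse Faber--Krahn inequality conjectured by Naor. With a matching lower bound, the worst-case sample complexity over arm sets in $K$ is $\Theta(d^3\vol(K)^{2/d}/\epsilon^2)$ for small $\epsilon$, with universal constants. This holds for every body in a canonical position, and in particular for every body with an irreducible symmetry group. For the latter, the gain from adaptivity is the squared ratio of the two sides of Urysohn's inequality.
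\end{abstract}

\section{Introduction}

Let $X\subset\R^d$ be a known compact set of arms, where arm $x$ has mean $\ip{x}{\theta}$ for an unknown $\theta\in\R^d$. A sample is obtained by choosing a unit vector $a$ and observing $\ip{a}{\theta}$ plus independent $\cN(0,1)$ noise. The task is to return an \emph{$\epsilon$-best} arm, meaning one whose mean is within $\epsilon$ of the largest. If the arms and the measurements are the coordinate vectors, this is the ordinary multi-armed bandit. General unit vectors are the pooled measurements of adaptive sensing \cite{acd}, and a general $X$ gives a transductive linear bandit \cite{fiez}. The arms might be combinations of treatments, subsets of channels, or routes in a network, and there may be exponentially many of them.

We describe the relation among the arms by an origin-symmetric convex body $K$ that contains them. Let $N(K,\epsilon)$ be the least $T$ with the following property. For every nonempty compact $X\subset K$, some procedure takes at most $T$ samples and, for every $\theta$, returns an $\epsilon$-best arm with probability at least $3/4$. Define $\Nna(K,\epsilon)$ in the same way for non-adaptive procedures, which use a deterministic list of measurements fixed in advance.

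Jamieson, Malloy, Nowak and Bubeck \cite{jmnb} posed two questions about unrelated arms. When is the number of samples linear in the number of unknowns, and how much does adaptivity save? Their answers are phrased in terms of the hardness $\Hn=\sum_i\Delta_i^{-2}$ of Mannor and Tsitsiklis \cite{mt}, where $\Delta_i$ is the gap between arm $i$ and the best arm. The instance-wise theory for unrelated Gaussian arms has recently been completed \cite{akl,yzz}. Our subject is the same pair of questions for related arms.

The non-adaptive side is understood: its cost is a squared Gaussian width \cite{ksjkj,mxj}. Adaptive procedures are known to beat the width for particular shapes. Median Elimination removes the logarithm for unrelated arms \cite{emm}, and mirror descent removes it for families of subsets \cite{abl}. Maiti, Xu and Jamieson \cite{mxj}, in the model where the measurements are the arms themselves, replace $\log|X|$ by $\log(|X|/d)$ for finite sets. They also prove adaptive lower bounds for several structured sets and construct a set with a polynomial gain. These works do not identify a geometric quantity that does for adaptive sampling what the width does for fixed designs.

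We show that volume is such a quantity. Let $\vrad(K)$ be the radius of the Euclidean ball with the same volume as $K$. Let $w(K)$ be the average of $\max_{x\in K}\ip{x}{u}$ over unit vectors $u$, which is half the mean width. Urysohn's inequality states that $\vrad(K)\le w(K)$. Call $K$ \emph{irreducible} if no nonzero proper subspace is preserved by all orthogonal symmetries of $K$. For such $K$ and all $\epsilon\le\sqrt d\,\vrad(K)$, we prove
\begin{equation}\label{eq:main}
N(K,\epsilon)\asymp\frac{d^2\,\vrad(K)^2}{\epsilon^2},
\qquad\mbox{whereas}\qquad
\Nna(K,\epsilon)\asymp\frac{d^2\,w(K)^2}{\epsilon^2},
\end{equation}
with universal constants. Table~\ref{tab} lists some cases. The familiar logarithmic gain for unrelated arms is the squared ratio of width to volume radius for the $\ell_1$ ball.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
$K$ is the convex hull of & adaptive & non-adaptive\\
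\hline
the vectors $\pm e_i$ (unrelated arms) & $d$ & $d\log(2d)$\\
the $s$-sparse unit vectors & $ds$ & $ds\log(2d/s)$\\
the $\ell_p$ unit sphere, $1/p+1/q=1$ & $d^{3-2/p}$ & $d^{3-2/p}\min\{q,\log (2d)\}$\\
the rank-one $n\times n$ matrices of unit norm & $n^3$ & $n^3$\\
\hline
\end{tabular}
\caption{The orders of $\epsilon^2N$ and $\epsilon^2\Nna$, obtained by inserting standard volumes and widths into (\ref{eq:main}).}
\label{tab}
\end{table}

\subsection{Contributions and Organization}

Sec.~\ref{sec:family} interprets $\Hn$ as a Dirichlet eigenvalue and extends the single-parameter family of \cite{jmnb} from gaps to convex bodies. Sec.~\ref{sec:alg} contains the two main results. Theorem~\ref{thm:alg} gives an algorithm whose cost, for every $K$, is controlled by the first Dirichlet eigenvalue of the polar body. Theorem~\ref{thm:vol} bounds this eigenvalue by volume. Its first part is the reverse Faber--Krahn inequality conjectured by Naor \cite{naor}, who established it up to logarithmic factors; we are not aware of an earlier proof. Sec.~\ref{sec:lower} gives lower bounds and compares adaptive procedures with fixed designs.

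Three limits of scope should be noted. First, the upper bounds hold for every arm set in $K$, but the lower bounds concern the hardest one. A particular set can be much easier, as in the example of \cite{mxj}. Second, $K$ is known to both kinds of procedure. Thus (\ref{eq:main}) generalizes the comparison of $n$ with $n\log n$, and not the polynomial gain in \cite{jmnb}, which comes from not knowing which arm has which gap. Third, we count samples and make no claim of computational efficiency.

We write $|\cdot|$ for the Euclidean norm, $\Ball^k$ for the Euclidean unit ball, and $P_F$ for the orthogonal projection onto a subspace $F$. Volumes of sections and projections are taken in their own dimension. We set $\|\xi\|=\max_{x\in K}\ip{x}{\xi}$, and $B=\{\xi:\|\xi\|\le1\}$ is the polar body of $K$. The largest mean is $h(\theta)=\max_{x\in X}\ip{x}{\theta}$, and the regret of an output $\widehat x$ is $h(\theta)-\ip{\widehat x}{\theta}$. The vector $g$ is standard Gaussian, with law $\gamma$. The letters $c,C$ denote positive universal constants that may change between lines. The Appendix proves all lemmas and theorems.

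\section{A Single-Parameter Family of Convex Bodies}\label{sec:family}

The polar body $B$ consists of the changes in $\theta$ that move no mean by more than one. We measure hardness by its first Dirichlet eigenvalue,
\[
\lambda(B)=\min\Big\{\int|\nabla u|^2:\ u\in H^1(\R^d),\ \int u^2=1,\ u=0\mbox{ outside }B\Big\}.
\]
It satisfies $\lambda(sB)=\lambda(B)/s^2$ and decreases as $B$ grows. In an ordinary bandit, a suboptimal mean can move by $\Delta_i$ before it passes the best one. For the corresponding box,
\begin{equation}\label{eq:box}
\lambda\Big(\prod_i[-\Delta_i,\Delta_i]\Big)=\frac{\pi^2}{4}\sum_i\Delta_i^{-2}=\frac{\pi^2}{4}\,\Hn .
\end{equation}
So $\lambda$ extends $\Hn$ from boxes to arbitrary bodies. The role of the ordered gaps is played by the \emph{volume profile}
\[
v_k=k\max_{\dim F=k}\vrad(P_FK),\qquad k=1,\dots,d .
\]
The polar of $P_FK$ within $F$ is $B\cap F$. Hence the Santal\'o and Bourgain--Milman inequalities (see Sec.~\ref{app:facts}) give
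\begin{equation}\label{eq:dual}
v_k^2\asymp\max_{\dim F=k}\ k\,\vol(B\cap F)^{-2/k}.
\end{equation}

Let $B$ be the box with $\Delta_i=(i/d)^\alpha$, the gaps studied in \cite{jmnb}. By Vaaler's theorem, its smallest $k$-dimensional central section is the one spanned by its $k$ shortest sides. Therefore
\begin{equation}\label{eq:alpha}
v_k^2\asymp k\,(d/k)^{2\alpha},\qquad k=1,\dots,d.
\end{equation}
We say that a family of bodies has an \emph{$\alpha$-profile} if (\ref{eq:alpha}) holds with constants independent of $k$ and $d$. Nothing else is assumed about their shape. Theorem~\ref{thm:lb} below shows that $N(K,\epsilon)\ge c\max_kv_k^2/\epsilon^2$, so a linear number of samples is impossible when $\alpha>1/2$. The next section shows that it is always possible when $\alpha<1/2$.

For many bodies the last term $v_d$ of the profile is all that matters. Scale $B$ to have volume one and condition $g$ to lie in it. We call $K$ \emph{balanced} if the resulting covariance is a multiple of the identity. This is the position introduced by Bobkov \cite{bobkov}. Every $K$ has a balanced image under a volume-preserving linear map (Sec.~\ref{app:vol}, Step 3). Every irreducible $K$ is already balanced, because the eigenspaces of that covariance are preserved by the symmetries of $K$.

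\section{DRUM Algorithm for Best Arm Identification}\label{sec:alg}

The algorithm makes many weak measurements. A \emph{request} is a vector $a$ with $|a|\le1$, answered by $\ip{a}{\theta}$ plus independent $\cN(0,1)$ noise. The first lemma allows us to charge only $|a|^2$ samples for it.

\begin{lemma}\label{lem:sim}
Suppose an adaptive procedure makes finitely many requests $a_t$, always with $\sum_t|a_t|^2\le M$. Then it can be simulated exactly with at most $M+2d$ samples.
\end{lemma}

Next we smooth the function $h$. Set
\[
s=\frac{\epsilon}{20},\qquad M=\frac{8\lambda(B)}{s^2},\qquad R=\mathrm{diam}(sB),\qquad r=\frac1{4MR},\qquad\rho=\max_{x\in K}|x| .
\]
Let $\mathcal P$ be the set of probability densities $p$ that vanish outside some translate of $sB$ and have $\sqrt p\in H^1(\R^d)$. Write $\mathcal I(p)=4\int|\nabla\sqrt p|^2$ for the Fisher information, and define
\begin{equation}\label{eq:Phi}
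\Phi(S)=\inf\ \sum_i\pi_i\Big(\int h\,p_i+\frac{2s}{M}\,\mathcal I(p_i)\Big).
\end{equation}
The infimum is over all finite mixtures $\sum_i\pi_ip_i$ of densities $p_i\in\mathcal P$ whose overall mean is $S$.

\begin{lemma}\label{lem:pot}
The function $\Phi$ is convex, its subgradients lie in $\conv X$, and $h\le\Phi\le h+2s$. For every $S$ there is a symmetric matrix $V=V(S)$ with $V\succeq R^{-2}I$ and $\tr V\le M$ such that
\begin{equation}\label{eq:curv}
\frac{\Phi(S+z)+\Phi(S-z)}2\le\Phi(S)+\frac{8s}{3M}\,|Vz|^2\qquad\mbox{whenever }|z|\le r .
\end{equation}
\end{lemma}

The matrix $V(S)$ marks the directions in which $\Phi$ may be strongly curved at $S$. The algorithm in Fig.~\ref{fig:drum}, named for the eigenvalue that governs it, concentrates its samples in those directions. Following the gradient of a smoothed maximum is a standard device in online learning \cite{abl,alt}. What is new is the smoothing (\ref{eq:Phi}) and the design it provides. The proof of Lemma~\ref{lem:pot} uses linear tilts of a density, as in Eldan's stochastic localization \cite{eldan}. The link between least Fisher information and Dirichlet eigenvalues is classical \cite{bickel}.

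\begin{figure}[h]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\medskip
Input $X$, $K$, $\epsilon$. Set $S_0=0$ and fix an integer $L\ge\max\{M,\ 9\rho d^2R^4/(sr^3)\}$.

\medskip
In phases $\ell=1,\dots,L$:
\begin{itemize}
\item[(1)] Diagonalize $V(S_{\ell-1})=\sum_{i=1}^dt_iu_iu_i^T$. Using Lemma~\ref{lem:sim}, request the vectors $\sqrt{t_i/L}\,u_i$, and call the answers $y_i$.
\item[(2)] Form $\widehat\theta_\ell=\sum_i\sqrt{L/t_i}\;y_iu_i$ and set $S_\ell=S_{\ell-1}+\widehat\theta_\ell/L$.
\item[(3)] Let $x_\ell$ be the shortest subgradient of $\Phi$ at $S_\ell$.
\end{itemize}
Return a random arm $\widehat x\in X$ whose conditional expectation is $\frac1L\sum_\ell x_\ell$.
\medskip
\end{minipage}}
\caption{The DRUM algorithm. The number of phases does not affect the bound on the number of samples.}
\label{fig:drum}
\end{figure}

\begin{thm}\label{thm:alg}
For every $K$, every compact $X\subset K$ and every $\theta\in\R^d$, DRUM has expected regret at most $\epsilon/4$ and takes at most $3200\,\lambda(B)/\epsilon^2+2d$ samples. In particular,
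\[
N(K,\epsilon)\le 3200\,\frac{\lambda(B)}{\epsilon^2}+2d .
\]
\end{thm}

The Faber--Krahn inequality gives $\lambda(B)\ge c\,d\vol(B)^{-2/d}$ for every body. The next theorem reverses it. Put $k_j=\lfloor d/2^j\rfloor+1$ and
\[
\Gn=\Big(\sum_{j=1}^{\lfloor\log_2d\rfloor+1}v_{k_j}^{2/3}\Big)^3 .
\]

\begin{thm}\label{thm:vol}
If $K$ is balanced, then
\[
\lambda(B)\le C\,d\,\vol(B)^{-2/d}\asymp d^2\vrad(K)^2 .
\]
For arbitrary $K$, we have $\lambda(B)\le C\,\Gn$.
\end{thm}

The proof builds a random point of $B$ with small Fisher information. It contracts independent Gaussian vectors into $B$ and averages them with geometric weights. Each term absorbs a fixed fraction of any small translation and passes the rest to the next term.

\begin{corollary}\label{cor:vol}
If $K$ is balanced and $\epsilon\le\sqrt d\,\vrad(K)$, then
\[
N(K,\epsilon)\asymp\frac{\lambda(B)}{\epsilon^2}\asymp\frac{d^2\vrad(K)^2}{\epsilon^2}\asymp\frac{d^3\vol(K)^{2/d}}{\epsilon^2}.
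\]
At any fixed $\epsilon$, a family of balanced bodies has sample complexity $O(d)$ if and only if $\vol(K)^{1/d}=O(1/d)$, which is the order attained by the $\ell_1$ ball.
\end{corollary}
\begin{proof}
Theorems~\ref{thm:lb}, \ref{thm:alg} and \ref{thm:vol} give $cv_d^2\le\epsilon^2N\le3200\lambda(B)+2d\epsilon^2\le Cv_d^2+2d\epsilon^2$ for every $\epsilon$. Letting $\epsilon\to0$ shows that $\lambda(B)\asymp v_d^2$. It remains to use $v_d=d\vrad(K)$ and $\vrad(K)\asymp\sqrt d\vol(K)^{1/d}$.
\end{proof}

\begin{corollary}\label{cor:alpha}
For any family of bodies with an $\alpha$-profile and any $\epsilon\le1$,
\[
\epsilon^2N(K,\epsilon)\ \mbox{ is }\
\begin{cases}
\Theta(d)&\mbox{if }\alpha<1/2,\\
\Omega(d)\mbox{ and }O(d\log^3d)&\mbox{if }\alpha=1/2,\\
\Theta(d^{2\alpha})&\mbox{if }\alpha>1/2,
\end{cases}
\]
with constants depending only on $\alpha$ and on those in (\ref{eq:alpha}).
\end{corollary}
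\begin{proof}
We have $v_{k_j}^2\asymp d\,2^{(2\alpha-1)j}$. The sum defining $\Gn$ is therefore dominated by one end unless $\alpha=1/2$, and the orders are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
&$\alpha<1/2$&$\alpha=1/2$&$\alpha>1/2$\\
\hline
$\max_kv_k^2$&$d$&$d$&$d^{2\alpha}$\\
\hline
$\Gn$&$d$&$d\log^3d$&$d^{2\alpha}$\\
\hline
\end{tabular}
\end{center}
Now apply Theorems~\ref{thm:alg}, \ref{thm:vol} and \ref{thm:lb}.
\end{proof}

The threshold $\alpha=1/2$ of \cite{jmnb} thus persists for all convex bodies. Without any regularity of the profile, the same theorems show at fixed $\epsilon$ that $v_k^2=O(d)$ for all $k$ is necessary for linear sample complexity, and that $v_k^2=O(d/\log^4(2d/k))$ is sufficient.

\section{Lower Bounds on the Sample Complexity of Adaptive and Non-Adaptive Algorithms}\label{sec:lower}

We first show that volume obstructs every procedure, and then compare DRUM with the best fixed design.

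\begin{thm}\label{thm:lb}{\bf Adaptive Lower Bound.}
For every $K$ and every $\epsilon>0$,
\[
N(K,\epsilon)\ge c\,\max_kv_k^2/\epsilon^2 .
\]
Suppose further that $K$ is invariant under changes of sign of the coordinates, and let
\[
\Hn(K)=\min\Big\{\sum_i\Delta_i^{-2}:\ \Delta\in B,\ \Delta_i>0\mbox{ for all }i\Big\}.
\]
Then $N(K,\epsilon)\ge\Hn(K)/(8\pi\epsilon)^2$ and $\lambda(B)\le\frac{\pi^2}4\Hn(K)$.
\end{thm}

Apart from the additive $2d$, DRUM is therefore optimal up to constants for balanced bodies, for $\alpha$-profiles with $\alpha\ne1/2$, and for all sign-invariant bodies. For other bodies the theorems place it within a factor $O(\log^3d)$ of optimal, and we do not claim more.

The gap at $\alpha=1/2$ cannot be closed in terms of the profile alone. The example in Sec.~\ref{sec:family} has $\Hn(K)\asymp d\log d$. On the other hand, take $K=\prod_i[-b_i,b_i]$ with $b_i=\sqrt d\,i^{-3/2}$. Then $\Hn(K)=(\sum_ib_i^{2/3})^3\asymp d\log^3d$, and this body also has $v_k^2\asymp d$. Indeed, coordinate projections give $v_k^2\ge cd$. The volume formula for zonotopes, Cauchy--Schwarz and Cauchy--Binet give
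\[
4^{-k}\vol(P_FK)^2\le\sum_{|J|=k}\prod_{i\in J}b_i^2\le\Big(\frac d{k^3}\Big)^k\prod_i\Big(1+\frac{k^3}{i^3}\Big)\le\Big(\frac{Cd}{k^3}\Big)^k .
\]

For fixed designs the relevant quantity is $W=\min\{\E\|V^{-1/2}g\|:V\succ0,\ \tr V=1\}$. The first display below is the characterization of \cite{mxj} (see also \cite{ksjkj}), adapted to our measurement set.

\begin{thm}\label{thm:na}{\bf Non-Adaptive Sample Complexity.}
For every $K$ and every $\epsilon>0$,
\[
\frac{W^2}{240\,\epsilon^2}\le\Nna(K,\epsilon)\le\frac{64\,W^2}{\epsilon^2}+d .
\]
Moreover $\lambda(B)\le20W^2$. If $K$ is irreducible, then $W=\sqrt d\,\E\|g\|\asymp d\,w(K)$.
\end{thm}

Thus, apart from the additive $2d$, DRUM never needs more than a constant multiple of $\Nna(K,\epsilon)$ samples. Combining Theorem~\ref{thm:na} with Corollary~\ref{cor:vol} proves (\ref{eq:main}). For irreducible $K$ and $\epsilon\le\sqrt d\vrad(K)$,
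\[
\frac{\Nna(K,\epsilon)}{N(K,\epsilon)}\asymp\Big(\frac{w(K)}{\vrad(K)}\Big)^2 .
\]
For these bodies, adaptive sampling improves the worst case by a large factor exactly when Urysohn's inequality is far from equality.

\appendix
\section{Appendix}

\subsection{Cited Results}\label{app:facts}

Let $D\subset\R^k$ be an origin-symmetric convex body with polar $D^\circ$, and let $\gamma_D$ be $\gamma$ conditioned on $D$. A general reference for the volume inequalities is \cite{agm}.
\begin{itemize}
\item \emph{Urysohn.} $\E\max_{x\in D}\ip xg\ge\vrad(D)\,\E|g|\ge c\sqrt k\,\vrad(D)$.
\item \emph{Santal\'o and Bourgain--Milman} \cite{bm}. $c\le\vrad(D)\vrad(D^\circ)\le1$.
\item \emph{Milman} \cite{milman}. Some centered ellipsoid $\mathcal E$ has $\vol(\mathcal E)=\vol(D)$ and $\vol(D\cap\mathcal E)\ge c^k\vol(D)$.
\item \emph{Rogers--Shephard} \cite{rs}. $\vol(D\cap G)\vol(P_{G^\perp}D)\le2^k\vol(D)$ for every subspace $G$.
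\item \emph{Vaaler} \cite{vaaler}. Every central section of $[-\frac12,\frac12]^k$ has volume at least one.
\item \emph{The (B)-theorem} \cite{cfm}. For every symmetric matrix $Q$, the function $t\mapsto\log\gamma(e^{tQ}D)$ is concave.
\item \emph{Caffarelli} \cite{caff}. There is a $1$-Lipschitz map $\psi:\R^k\to D$, the gradient of a convex function, such that $\psi(g)$ has law $\gamma_D$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:sim}}
\begin{proof}
We keep a reserve of unused data and split pieces from it, using the Gaussian splitting identity also employed in \cite{fission}. The reserve consists of a matrix $U$ and a vector $Y$. The matrix is determined by the simulated history and satisfies $I\preceq U\preceq2I$. Given that history, $Y$ has law $\cN(U\theta,U)$. Sampling each coordinate once creates such a reserve with $U=I$.

Given a request $a$, note that $a^TU^{-1}a\le1$. Answer with
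\[
y=a^TU^{-1}Y+(1-a^TU^{-1}a)^{1/2}\,\zeta ,
\]
where $\zeta$ is a fresh standard normal variable. Conditionally on the history, $y$ has law $\cN(\ip a\theta,1)$ and $\Cov(Y,y)=a$. Hence $Y-ay$ is independent of $y$ and has law $\cN(U'\theta,U')$, where $U'=U-aa^T$. Replace $(U,Y)$ by $(U',Y-ay)$.

We have $0\preceq U'\preceq2I$. By interlacing, at most one eigenvalue of $U'$ is below one. If there is one, take a real sample $y'$ along its unit eigenvector $b$, and add $(bb^T,by')$ to the reserve. That eigenvalue moves into $[1,2)$ and the others are unchanged, so the invariant is restored. At all times the number of real samples equals $\sum_t|a_t|^2+\tr U\le M+2d$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pot}}
\begin{proof}
\noindent\textbf{Step 1: Basic properties.}
Mixing two admissible mixtures shows that $\Phi$ is convex. Jensen's inequality gives $\sum_i\pi_i\int hp_i\ge h(S)$, so $\Phi\ge h$.

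Let $p_0$ be the square of the normalized first Dirichlet eigenfunction of $sB$. It is even, because the first eigenvalue is simple, and $\mathcal I(p_0)=4\lambda(B)/s^2=M/2$. For $\xi\in sB$ we have $h(S+\xi)\le h(S)+s$. Using the translate of $p_0$ by $S$ in (\ref{eq:Phi}) gives $\Phi(S)\le h(S)+2s$.

Translating a mixture gives $\Phi(S+z)\le\Phi(S)+h(z)$. Every subgradient $x$ therefore satisfies $\ip xz\le h(z)$ for all $z$, which means $x\in\conv X$. In particular $\Phi$ is $\rho$-Lipschitz.

\medskip\noindent\textbf{Step 2: The design.}
Fix $S$ and $\tau\in(0,2s]$, and take a mixture within $\tau$ of the infimum. By Step 1,
\begin{equation}\label{eq:avgI}
\sum_i\pi_i\,\mathcal I(p_i)\le M\Big(1+\frac\tau{2s}\Big).
\end{equation}
Let $p_i=u_i^2$ have mean $m_i$ and covariance $\Sigma_i$, and put $\Sigma=\sum_i\pi_i\Sigma_i\preceq R^2I$. For a unit vector $e$, integration by parts and Cauchy--Schwarz give
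\[
1=-2\sum_i\pi_i\int\ip e{\xi-m_i}\,u_i\,\partial_eu_i\,d\xi
\le(e^T\Sigma e)^{1/2}\Big(4\sum_i\pi_i\int(\partial_eu_i)^2\Big)^{1/2}.
\]
So $\Sigma$ is invertible. Put $V=\Sigma^{-1}\succeq R^{-2}I$. Summing the resulting bounds on $1/(e^T\Sigma e)$ over an eigenbasis of $\Sigma$, and using (\ref{eq:avgI}), gives $\tr V\le M(1+\tau/(2s))\le2M$.

\medskip\noindent\textbf{Step 3: Tilting.}
Let $|z|\le r$ and $b=Vz$, so that $|b|\le1/(2R)$. The function $f_i(\xi)=\ip b{\xi-m_i}$ satisfies $|f_i|\le1/2$ on the support of $p_i$. Hence $p_i^\pm=(1\pm f_i)p_i$ belongs to $\mathcal P$ and has mean $m_i\pm\Sigma_ib$. The mixtures $\sum_i\pi_ip_i^\pm$ have means $S\pm z$. Moreover,
\[
4\big|\nabla\big(u_i\sqrt{1\pm f_i}\big)\big|^2=4(1\pm f_i)|\nabla u_i|^2\pm4u_i\ip{\nabla u_i}b+\frac{u_i^2|b|^2}{1\pm f_i}.
\]
Averaging over the two signs and integrating,
\[
\frac{\mathcal I(p_i^+)+\mathcal I(p_i^-)}2=\mathcal I(p_i)+|b|^2\int\frac{p_i}{1-f_i^2}\le\mathcal I(p_i)+\frac43|b|^2 .
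\]
The average of $\int hp_i^+$ and $\int hp_i^-$ is $\int hp_i$. This proves (\ref{eq:curv}) with an extra $\tau$ on the right.

Finally let $\tau\to0$ and take a limit point of the matrices $V$. The pairs $(S,V)$ satisfying the conclusion form a closed set with compact sections. Choosing the lexicographically smallest $V$ therefore makes $V(S)$ measurable.
\end{proof}

\subsection{Proof of Theorem \ref{thm:alg}}
\begin{proof}
\noindent\textbf{Step 1: The number of samples.}
Each request has squared length $t_i/L\le M/L\le1$, and the squared lengths in one phase sum to at most $M/L$. By Lemma~\ref{lem:sim}, at most $M+2d$ samples are taken, and $M=3200\lambda(B)/\epsilon^2$.

\medskip\noindent\textbf{Step 2: One phase.}
Condition on the first $\ell-1$ phases and write $V=V(S_{\ell-1})$. Then
\[
S_\ell=S_{\ell-1}+z+\theta/L,\qquad z\sim\cN\big(0,(LV)^{-1}\big).
\]
Since $x_\ell$ is a subgradient at $S_\ell$,
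\begin{equation}\label{eq:subg}
\Phi(S_\ell)\le\Phi(S_{\ell-1}+z)+\ip{x_\ell}\theta/L .
\end{equation}
The law of $z$ is symmetric. Apply (\ref{eq:curv}) when $|z|\le r$, and the Lipschitz bound $\rho|z|\le\rho|z|^4/r^3$ otherwise. We have $\E|Vz|^2=\tr V/L\le M/L$ and $\E|z|^4\le3(\E|z|^2)^2\le3(dR^2/L)^2$. By the choice of $L$,
\begin{equation}\label{eq:noise}
\E\,\Phi(S_{\ell-1}+z)-\Phi(S_{\ell-1})\le\frac{8s}{3L}+\frac{3\rho d^2R^4}{r^3L^2}\le\frac{3s}L .
\end{equation}

\medskip\noindent\textbf{Step 3: Summing the phases.}
We have $\E S_L=\theta$ and $\Phi(0)\le2s$. Jensen's inequality, (\ref{eq:subg}) and (\ref{eq:noise}) give
\[
h(\theta)\le\E\,h(S_L)\le\E\,\Phi(S_L)\le2s+3s+\frac1L\sum_\ell\E\ip{x_\ell}\theta=\frac\epsilon4+\E\ip{\widehat x}\theta .
\]
The regret is nonnegative, so by Markov's inequality it exceeds $\epsilon$ with probability at most $1/4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:vol}}\label{app:vol}
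\begin{proof}
For a bounded random vector $Z$ and a vector $e$, let $J_Z(e)\in[0,\infty]$ be the least constant such that
\[
\big(\E\ip{\nabla\phi(Z)}e\big)^2\le J_Z(e)\;\E\,\phi(Z)^2\qquad\mbox{for all smooth }\phi .
\]
This is the Fisher information of $Z$ along $e$. If $Z$ and $e$ lie in a subspace, it may be computed within that subspace. For invertible $A$, for $\omega>0$, and for bounded $Z'$ independent of $Z$,
\begin{equation}\label{eq:J}
J_{A^{-1}Z}(e)=J_Z(Ae),\qquad J_{\omega Z+Z'}(e)\le J_Z(e)/\omega^2 .
\end{equation}
The first identity is the chain rule. The second bound follows by conditioning on $Z'$ and applying Jensen's inequality.

\medskip\noindent\textbf{Step 1: From Fisher information to the eigenvalue.}
We claim that if $Z$ takes values in $B$ and $e_1,\dots,e_d$ is any orthonormal basis, then
\begin{equation}\label{eq:Jlam}
\lambda(B)\le\frac14\sum_iJ_Z(e_i).
\end{equation}
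Add to $Z$ an independent vector with a smooth density supported in $\eta B$, where $\eta>0$. The sum has a smooth density $p$ supported in $(1+\eta)B$. For $\tau>0$ take $\phi=\partial_ip/(p+\tau)$, and let $I_\tau=\int(\partial_ip)^2/(p+\tau)$. Then $\int p\,\partial_i\phi=-I_\tau$ and $\int p\,\phi^2\le I_\tau$. By (\ref{eq:J}) it follows that $I_\tau\le J_Z(e_i)$.

The function $u_\tau=\sqrt{p+\tau}-\sqrt\tau$ vanishes outside $(1+\eta)B$ and has $4\int(\partial_iu_\tau)^2=I_\tau$. Also $\int u_\tau^2\to1$ as $\tau\to0$. Letting $\tau\to0$ and then $\eta\to0$ proves (\ref{eq:Jlam}).

\medskip\noindent\textbf{Step 2: A smooth random point in a convex body.}
Let $D\subset\R^k$ be a symmetric convex body with $\Cov(\gamma_D)\succeq\kappa I$, where $0<\kappa\le1$. We construct $Z$ with values in $D$ such that
\begin{equation}\label{eq:smooth}
J_Z(e)\le32\,\kappa^{-3}|e|^2\qquad\mbox{for all }e .
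\end{equation}
Let $\psi$ be Caffarelli's map. Its Jacobian $\psi'$ exists almost everywhere, is symmetric, and satisfies $0\preceq\psi'\preceq I$. By the Gaussian Poincar\'e inequality, every fixed vector $y$ satisfies
\[
\kappa|y|^2\le\mathrm{Var}\,\ip y{\psi(g)}\le\E|\psi'(g)y|^2\le\E\ip y{\psi'(g)y}.
\]
Since $(I-\psi')^2\preceq I-\psi'$, we obtain
\begin{equation}\label{eq:contract}
\E\,|(I-\psi'(g))y|^2\le(1-\kappa)|y|^2 .
\end{equation}

Let $g_0,g_1,\dots$ be independent copies of $g$, put $q=1-\kappa/4$, and define
\[
Z=(1-q)\sum_{j\ge0}q^j\,\psi(g_j).
\]
Then $Z\in D$ by convexity. Define $y_0=e$ and $y_{j+1}=(I-\psi'(g_j))y_j$. The vector $y_j$ depends only on $g_0,\dots,g_{j-1}$, so (\ref{eq:contract}) gives $\E|y_j|^2\le(1-\kappa)^j|e|^2$.

Fix a smooth $\phi$ and hold all the Gaussian vectors except $g_j$ fixed. Then $y_j$ is constant and $\phi(Z)$ is a Lipschitz function of $g_j$. Its derivative in the direction $y_j$ is
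\[
(1-q)q^j\ip{\nabla\phi(Z)}{\psi'(g_j)y_j}=(1-q)q^j\ip{\nabla\phi(Z)}{y_j-y_{j+1}} .
\]
Gaussian integration by parts in $g_j$ therefore yields
\[
\E\ip{\nabla\phi(Z)}{y_j-y_{j+1}}=\frac{\E\big[\phi(Z)\ip{g_j}{y_j}\big]}{(1-q)q^j}.
\]
Sum over $j$. The left side telescopes, because $\nabla\phi(Z)$ is bounded and $y_j\to0$ in $L^2$. We get
\[
\E\ip{\nabla\phi(Z)}e=\E[\phi(Z)\,\Xi],\qquad\Xi=\sum_{j\ge0}\frac{\ip{g_j}{y_j}}{(1-q)q^j}.
\]
The terms of $\Xi$ are martingale differences. Since $q^2\ge1-\kappa/2$, we have $(1-\kappa)/q^2\le1-\kappa/2$. The series thus converges in $L^2$, with
\[
\E\,\Xi^2\le\frac{16}{\kappa^2}\sum_{j\ge0}\Big(\frac{1-\kappa}{q^2}\Big)^j|e|^2\le\frac{32}{\kappa^3}|e|^2 .
\]
Cauchy--Schwarz now gives (\ref{eq:smooth}).

\medskip\noindent\textbf{Step 3: The balanced position.}
This step follows Bobkov \cite{bobkov}. Let $D\subset\R^k$ be a symmetric convex body of volume one. For symmetric $Q$ with $\tr Q=0$,
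\[
\frac d{dt}\Big|_{t=0}\gamma(e^{tQ}D)=-\int_D\ip\xi{Q\xi}\,d\gamma(\xi).
\]
These derivatives all vanish exactly when $\Cov(\gamma_D)$ is scalar.

Among matrices $A$ of determinant one, $\gamma(AD)$ attains a maximum, because it tends to zero with the least singular value of $A$. By polar decomposition and the rotation invariance of $\gamma$, the maximizer can be taken positive definite. For this $A$, the covariance of $\gamma_{AD}$ is scalar. Passing to polars shows that every $K$ has a balanced image.

Conversely, suppose $\Cov(\gamma_D)=\kappa I$. By the (B)-theorem and polar decomposition, $\gamma(D)\ge\gamma(AD)$ for every $A$ of determinant one. Choose $A$ to map Milman's ellipsoid to the ball of volume one, whose radius is at most $\sqrt k$. The Gaussian density on that ball is at least $(2\pi e)^{-k/2}$, so
\begin{equation}\label{eq:M}
\gamma(D)\ge c^k .
\end{equation}
The density of $\gamma_D$ is then at most $C^k$, so its entropy is at least $-k\log C$. Its entropy is also at most $\frac k2\log(2\pi e\kappa)$, the entropy of a Gaussian with the same covariance. Hence $\kappa\ge c$, and Step 2 provides $Z\in D$ with $J_Z(e)\le C|e|^2$ for all $e$.

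If $K$ is balanced, apply this to $D=\vol(B)^{-1/d}B$. Step 1 gives $\lambda(D)\le Cd$, which is the bound $\lambda(B)\le Cd\vol(B)^{-2/d}$. With (\ref{eq:dual}), this proves the first statement of the theorem.

\medskip\noindent\textbf{Step 4: Half of the directions in a subspace.}
Now let $K$ be arbitrary. Let $F$ be a subspace of dimension $k\ge1$ and put $m=\lfloor k/2\rfloor+1$. We claim that there are a subspace $F'\subset F$ of dimension $m-1$ and a random vector $Z_F\in B\cap F$ such that
\begin{equation}\label{eq:half}
J_{Z_F}(e)\le Cv_m^2/m\qquad\mbox{for every unit vector $e\in F$ orthogonal to }F'.
\end{equation}
Work within $F$. By Step 3 there is a positive definite $A$ such that $D=A(B\cap F)$ has volume one and $\Cov(\gamma_D)$ is scalar. Take the vector $Z\in D$ from Step 3 and set $Z_F=A^{-1}Z$. Let $t_1\ge\dots\ge t_k$ be the eigenvalues of $A$. Let $F'$ and $G$ be the spans of the first $m-1$ and the first $m$ eigenvectors, respectively. By (\ref{eq:J}), the left side of (\ref{eq:half}) is at most $C|Ae|^2\le Ct_m^2$.

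It remains to bound $t_m$. By (\ref{eq:M}), $\vol(P_{G^\perp}D)\ge\gamma(D)\ge c^k$, since the Gaussian density on $G^\perp$ is at most one. The Rogers--Shephard inequality then gives $\vol(D\cap G)\le C^k$; if $G=F$ this bound is immediate. Hence
\[
t_m^m\vol(B\cap G)\le t_1\cdots t_m\vol(B\cap G)=\vol(D\cap G)\le C^k .
\]
As $k\le2m$, (\ref{eq:dual}) yields $t_m^2\le C\vol(B\cap G)^{-2/m}\le Cv_m^2/m$. This proves (\ref{eq:half}).

\medskip\noindent\textbf{Step 5: Combining the scales.}
Start from $F_0=\R^d$ and set $F_j=F_{j-1}'$, so that $\dim F_j=\lfloor d/2^j\rfloor$. Take independent vectors $Z_{F_{j-1}}$ for $j=1,\dots,\lfloor\log_2d\rfloor+1$. Let $Z=\sum_j\omega_jZ_{F_{j-1}}$, with positive weights summing to one. Then $Z\in B$.

The orthogonal complements of $F_j$ in $F_{j-1}$ decompose $\R^d$, and the $j$th has dimension at most $k_j$. By (\ref{eq:J}), (\ref{eq:Jlam}) and (\ref{eq:half}),
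\[
\lambda(B)\le C\sum_jv_{k_j}^2/\omega_j^2 .
\]
Choosing $\omega_j$ proportional to $v_{k_j}^{2/3}$ gives $\lambda(B)\le C\Gn$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lb}}
\begin{proof}
\noindent\textbf{Step 1: Gaussian priors.}
Let $X=-X$, and consider a procedure that takes at most $T$ samples and succeeds with probability at least $3/4$ for every $\theta$. Draw $\theta=\Gamma g$, where $\Gamma$ is a linear map into $\R^d$. Let $\widehat g$ be the conditional expectation of $g$ given the data and the procedure's own randomness.

The regret never exceeds $2h(\theta)$, so its expectation is at most $\epsilon+\frac12\E h(\theta)$. Also $\E\ip{\widehat x}\theta=\E\ip{\widehat x}{\Gamma\widehat g}\le\E h(\Gamma\widehat g)$. Therefore
\begin{equation}\label{eq:bayes}
\E\,h(\Gamma\widehat g)\ge\tfrac12\,\E\,h(\Gamma g)-\epsilon .
\end{equation}
Let $V=\sum_ta_ta_t^T$ be the realized design and $\bar V=\E V$, so that $\tr\bar V\le T$. Even under adaptive sampling, the posterior of $g$ is Gaussian with covariance $(I+\Gamma^TV\Gamma)^{-1}$. Hence
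\begin{equation}\label{eq:cov}
\E\,\widehat g\,\widehat g^{\,T}=I-\E\,(I+\Gamma^TV\Gamma)^{-1}\preceq\Gamma^T\bar V\Gamma .
\end{equation}

\medskip\noindent\textbf{Step 2: A hard arm set.}
Choose $k$ and $F$ attaining $\max_kv_k$, and put $\bar t=\vrad(P_FK)=v_k/k$. Identify $F$ with $\R^k$. Let $\mathcal E=A\Ball^k$ be Milman's ellipsoid for $P_FK$, with $A$ positive definite. Its eigenvalues $t_1\ge\dots\ge t_k$ have product $\bar t^{\,k}$. Define
\[
X=\{x\in K:P_Fx\in\mathcal E\},\qquad Y=A^{-1}P_FX .
\]
Then $X=-X$, $Y\subset\Ball^k$, and $\vol(Y)\ge c^k\vol(\Ball^k)$.

Let $m=\lceil k/2\rceil$, and let $G$ be the span of the first $m$ eigenvectors of $A$. Fubini's theorem gives $\vol(Y)\le\vol(P_GY)\vol(\Ball^{k-m})$. Since $\Ball^m\times\Ball^{k-m}\subset\sqrt2\,\Ball^k$, it follows that $\vrad(P_GY)\ge c$.

Now $AP_GY\subset P_GK$, and the choice of $k$ gives $\vrad(P_GK)\le v_k/m\le2\bar t$. Hence $t_1\cdots t_m\le(C\bar t)^m$. For $k\ge2$ we have $\bar t^{\,k}\le(C\bar t)^mt_m^{k-m}$ and $m\le2(k-m)$, so $t_m\ge c\bar t$. For $k=1$ we have $t_m=\bar t$.

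\medskip\noindent\textbf{Step 3: The volume bound.}
Let $g$ be standard Gaussian in $G$, and take $\Gamma=\sigma A^{-1}$ on $G$, with $\sigma>0$. For $y\in G$,
\[
h(\Gamma y)=\sigma\max_{u\in P_GY}\ip uy\le\sigma|y| .
\]
Urysohn's inequality gives $\E h(\Gamma g)\ge c_0\sigma\sqrt m$ for a universal $c_0>0$. By (\ref{eq:cov}), $\E|\widehat g|^2\le\sigma^2T/t_m^2$. Thus (\ref{eq:bayes}) implies
\[
\sigma^2\sqrt T/t_m\ge\tfrac12c_0\sigma\sqrt m-\epsilon .
\]
Taking $\sigma=4\epsilon/(c_0\sqrt m)$ gives $\sqrt T\ge c_0^2mt_m/(16\epsilon)\ge cv_k/\epsilon$. This is the first statement.

\medskip\noindent\textbf{Step 4: Sign-invariant bodies.}
Let $\Delta$ attain $\Hn=\Hn(K)$. Then $B$ contains $\prod_i[-\Delta_i,\Delta_i]$, and (\ref{eq:box}) gives $\lambda(B)\le\pi^2\Hn/4$.

First-order optimality gives $\sum_i\Delta_i^{-3}\xi_i\le\Hn$ for all $\xi\in B$. So the vector with entries $b_i=\Delta_i^{-3}/\Hn$ lies in $K$, and we may take $X=\prod_i[-b_i,b_i]$. With $\Gamma=\sigma\,\mathrm{diag}(\Delta)$ we have $\E h(\Gamma g)=\sigma\sqrt{2/\pi}$. By (\ref{eq:cov}) and Cauchy--Schwarz,
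\[
\E\,h(\Gamma\widehat g)=\frac\sigma\Hn\sum_i\Delta_i^{-2}\,\E|\widehat g_i|\le\frac{\sigma^2}\Hn\sum_i\Delta_i^{-1}\bar V_{ii}^{1/2}\le\sigma^2\sqrt{T/\Hn}.
\]
Taking $\sigma=2\sqrt{2\pi}\,\epsilon$ in (\ref{eq:bayes}) gives $\sqrt{T/\Hn}\ge1/(8\pi\epsilon)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:na}}
\begin{proof}
For the lower bound, take $X=K$ and a successful fixed design $V$ with $\tr V\le T$. For $\tau>0$ let $\Gamma=(15(V+\tau I))^{-1/2}$. Now $\widehat g$ is a centered Gaussian vector, and by the equality in (\ref{eq:cov}) its covariance is at most $I/16$. Hence $\E\|\Gamma\widehat g\|\le\frac14\E\|\Gamma g\|$. Inequality (\ref{eq:bayes}) gives
\[
\epsilon\ge\tfrac14\,\E\|\Gamma g\|\ge\frac W{4\sqrt{15(T+\tau d)}} .
\]
Letting $\tau\to0$ proves the lower bound.

For the upper bound, let $V=\sum_it_iu_iu_i^T$ attain $W$, and sample each $u_i$ exactly $\lceil Tt_i\rceil$ times. The least-squares estimate satisfies $\E\|\widehat\theta-\theta\|\le W/\sqrt T$. The arm that is best for $\widehat\theta$ has regret at most $2\|\widehat\theta-\theta\|$. By Markov's inequality, $T=64W^2/\epsilon^2$ suffices, and rounding adds at most $d$ samples.

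To compare $\lambda(B)$ with $W$, let $p$ be the density of $(4W)^{-1}V^{-1/2}g$, and set $u(\xi)=\sqrt{p(\xi)}\,(1-\|\xi\|)_+$. Jensen's inequality gives $\int u^2\ge9/16$. Also $\int|\nabla u|^2\le2\rho^2+\frac12\mathcal I(p)=2\rho^2+8W^2$. Since $V\preceq I$, we have $W\ge\rho\sqrt{2/\pi}$. Thus $\lambda(B)\le\frac{16}9(\pi+8)W^2\le20W^2$.

Finally, let $K$ be irreducible. The function $A\mapsto\E\|Ag\|$ is convex, and it is invariant under conjugation by the orthogonal symmetries of $K$. Averaging $V^{-1/2}$ over that group gives $(\tr V^{-1/2}/d)\,I$, and $\tr V^{-1/2}/d\ge\sqrt d$ by Jensen's inequality. So $V=I/d$ is optimal, and $W=\sqrt d\,\E\|g\|=\sqrt d\,\E|g|\,w(K)\asymp d\,w(K)$.
\end{proof}

\end{document}
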